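# CausalLM loses to prefixLM for almost every softmax transformer, and attending to less closes the gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding et al. (2023) proved that one hand-built linear attention model learns better in context with a prefix mask (prefixLM) than with a causal mask (causalLM). They conjectured that the gap extends to general transformers. We prove this in the many-shot limit for softmax transformers with arbitrary weights and smooth feed-forward blocks, at every finite depth and at the stationary point of contractive shared layers. At finite depth, prefixLM is asymptotically the average of causalLM over all orders of the examples, and its error is strictly smaller for almost all weights. At infinite depth there is a phase transition, beyond which causalLM converges at a polynomially slower rate. We then characterize the masks that match prefixLM for every finite-depth transformer. They need more than order $n^{3/2}$ attention pairs on $n$ examples, and some of them are causal. If example $j$ attends only to slightly more than $\sqrt j$ recent examples and the query attends to all, the gap vanishes with no change of weights. If the query must attend like an example, the best possible overhead at depth $L$ is $(4/9+o(1))L/\log L$.

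## 1 Introduction

In in-context learning (ICL), a transformer with fixed weights reads $n$ labeled examples and predicts the label of a query. A causalLM lets each example attend to itself and its predecessors, so its states can be cached. A prefixLM lets all examples attend to each other.

Ding et al. (2023) gave the first theoretical comparison of the two. For one construction of linear attention, they showed that the stationary point of prefixLM is the least squares solution, while that of causalLM is an iterate of online gradient descent. They traced the gap to the early positions, which see few examples. Supported by experiments, they conjectured that it persists in general transformers.

However, linear attention with other weights reaches least squares under the causal mask (von Oswald et al., 2023), so one construction cannot decide the matter. Later work describes the position bias of causal attention in simplified models (Chowdhury, 2026; Duerinckx et al., 2026). It does not determine what the mask costs a general softmax network, or whether that cost is the price of causality.

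In this paper we keep the comparison of Ding et al., in which the weights are fixed and only the mask changes, but we allow arbitrary weights and tasks. Our contributions are as follows:

- We first give an expansion of the prediction that holds for every mask and separates the role of the mask from that of the weights (Proposition 1).
- We then show that causalLM never has a smaller asymptotic error than prefixLM, compute the gap, and locate a phase transition at infinite depth (Propositions 2 and 3). In a $d$-dimensional regression example, the excess risks are of order $n^{-4/(d+1)}$ and $n^{-1}$.
- Finally, we characterize the optimal masks and exhibit causal ones, obtained by *deleting* pairs from the causal mask (Propositions 4 and 5). We also find the sharp overhead of treating the query like any other token (Proposition 6).

Throughout, the network is fixed, the examples are i.i.d., and position enters only through the mask.

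## 2 Background

We first fix the model and the measure of error. Other related work is discussed in Appendix A.

### 2.1 Softmax transformers and masks

Example $j$ has an input $z_j$ in a compact set $\mathcal Z$ and a state $h_j\in\mathbb R^D$. A **mask** consists of a row-stochastic $n\times n$ matrix $A$ for the examples and a probability vector $a$ for the query. As in Ding et al., no token attends to the query.

A mask is **binary** if row $j$ is uniform on a set $N_j$ and $a$ is uniform on a set $N_q$. Non-uniform rows represent additive positional biases. PrefixLM has $N_j=\{1,\dots,n\}$ and causalLM has $N_j=\{1,\dots,j\}$. Both have $N_q=\{1,\dots,n\}$.

A layer is an update
$$h_j\leftarrow\Lambda(z_j,h_j,\nu_j),\qquad \Lambda(z,h,\nu)=F\Big(z,h,\int g(h,h')\,\nu(dh')\Big),\tag{1}$$
where $\nu_j$ puts mass $A_{ji}$ on $h_i$. The query is updated in the same way with weights $a$. We assume that $g$ is smooth, and that $F(z,h,v)$ and its first two derivatives in $(h,v)$ are jointly continuous.

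For multi-head softmax attention, $g$ lists the numerator $e^{\langle \mathbf Qh,\mathbf Kh'\rangle}\mathbf Vh'$ and the denominator $e^{\langle \mathbf Qh,\mathbf Kh'\rangle}$ of each head. The map $F$ takes the ratios and applies the residual connections, normalization and a smooth feed-forward block. The denominators are bounded below on compact sets, so the division causes no difficulty.

### 2.2 Finite and infinite depth

Let $\mathcal K\subset\mathbb R^D$ be compact and convex, let $|\cdot|$ be any norm, and let $\mathcal W$ be the associated 1-Wasserstein distance. A shared-layer transformer is **stable** if $\Lambda$ maps states and measures on $\mathcal K$ into the interior of $\mathcal K$, and
$$|\Lambda(z,h,\nu)-\Lambda(z,h',\nu')|\le\alpha|h-h'|+\beta\,\mathcal W(\nu,\nu')\tag{2}$$
for some $\alpha\ge0$ and $\beta>0$ with $\alpha+\beta<1$. Put $\gamma=\beta/(1-\alpha)<1$.

Under any mask, (1) is then a contraction in the maximum norm over tokens. It converges at a linear rate to a unique stationary point. The prediction $f=u^\top h_q$ is a linear readout of the stationary query state.

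**Every finite-depth transformer is a special case, whatever its weights.** Given $L$ layers, shared or not, stack the embedding and the hidden states as $h=(h^0,\dots,h^L)$. Let block $0$ of $\Lambda$ embed $z$, and let block $l$ apply layer $l$ to block $l-1$. Take $\mathcal K$ to be a product of successively larger balls. Each layer is Lipschitz there, so the norm $\sum_l\epsilon^l\|h^l\|$ gives $\alpha,\beta=O(\epsilon)$. The stationary point is the ordinary forward pass.

### 2.3 In-context learning

A task is a distribution $\mu$ on $\mathcal Z$. The examples are i.i.d. from $\mu$, and the query input $z_q\in\mathcal Z$ is fixed. Both LM types converge as $n\to\infty$ to the same prediction $\bar f$, defined below. We measure
$$\mathrm{Err}=\mathbb E(f-\bar f)^2.$$
If the transformer learns the task, meaning that $\bar f$ is the conditional mean of the query label, then Err is its excess risk.

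## 3 Multi-layer softmax in-context learner

A token reads its context only through the function $m=\int g(\cdot,h')\,\nu(dh')$, which we call its **memory**. Memories form a bounded convex subset of a Hilbert space $\mathcal H$. We take $\mathcal H$ to be the Sobolev space of integer order greater than $D/2+2$ on an open ball containing $\mathcal K$, so that it embeds in $C^2$.

Let $T(z,m)$ be the solution $h\in\mathcal K$ of $h=F(z,h,m(h))$, and let $G(z,m)=g(\cdot,T(z,m))$. The stationary point satisfies
$$m_j=\sum_iA_{ji}G(z_i,m_i),\qquad f=u^\top T\Big(z_q,\sum_ia_iG(z_i,m_i)\Big).\tag{3}$$

By (2), $T$ is $\gamma$-Lipschitz in $\nu$. The map sending $\nu$ to the law of $T(z,m)$ for $z\sim\mu$ is therefore a contraction. Its fixed point gives a memory $\bar m=\mathbb E\,G(z,\bar m)$, and we set $\bar f=u^\top T(z_q,\bar m)$.

With derivatives taken at $\bar m$ (see Lemma 1), define
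$$\xi(z)=G(z,\bar m)-\bar m,\qquad J=\mathbb E\,\partial_mG(z,\bar m),\qquad R=u^\top\partial_mT(z_q,\bar m),\qquad \phi_k=RJ^k\xi .$$
The **feedback operator** $J$ describes how examples respond to one another. The centered function $\phi_k(z)$ is the effect of an example that reaches the query through $k$ intermediate examples. It is $O(\gamma^k)$, and at depth $L$ it vanishes for $k\ge L$. None of these objects depends on the mask.

The mask enters through
$$\pi_k=aA^k,\qquad r_j=\max_iA_{ji},\qquad r_q=\max_ia_i .$$

**Proposition 1.** *For every stable transformer, task and query, there are a constant $C$ and a geometrically decaying sequence $c_k\ge0$ such that, for every $n$ and every mask,*
$$\Big\|f-\bar f-\sum_{k\ge0}\sum_{i=1}^n\pi_{k,i}\,\phi_k(z_i)\Big\|_{L^2}\le Cr_q+\sum_{k\ge0}c_k\,\pi_k\cdot r .\tag{4}$$
*At finite depth, only finitely many $c_k$ are nonzero.*

*Proof Sketch:* Linearizing (3) at $\bar m$ leaves two errors. One is quadratic in the memory fluctuations, whose variances are controlled by $r$. The other comes from replacing each example's Jacobian by its mean $J$, and is a degenerate U-statistic. Complete proofs of all propositions are in Appendix B.

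### 3.1 PrefixLM ICL

Under the prefix mask, all tokens share one memory, which solves the batch equation $m=\frac1n\sum_iG(z_i,m)$. Proposition 1 gives
$$f_{\rm pre}=\bar f+\frac1n\sum_i\psi(z_i)+O_{L^2}(1/n),\qquad \psi=\sum_k\phi_k .\tag{5}$$
Hence $n\,\mathrm{Err}_{\rm pre}\to V_{\rm pre}:=\mathbb E\psi^2$.

### 3.2 CausalLM ICL

Under the causal mask, (3) becomes
$$m_j=m_{j-1}+\frac1j\big(G(z_j,m_j)-m_{j-1}\big).\tag{6}$$
So every stable causal transformer runs an online algorithm, namely an implicit Robbins–Monro iteration, for the equation that prefixLM solves in batch. This is the general form of the correspondence found by Ding et al.

The influence of an example at relative position $t\in(0,1]$ will turn out to be
$$\psi_t=R\,t^{-J}\xi=\sum_k\frac{\log^k(1/t)}{k!}\,\phi_k .$$
Each coefficient integrates to one, so $\int_0^1\psi_t\,dt=\psi$. Therefore
$$V_{\rm cau}:=\int_0^1\mathbb E\psi_t^2\,dt=V_{\rm pre}+\int_0^1\mathbb E(\psi_t-\psi)^2\,dt ,\tag{7}$$
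where the value $\infty$ is allowed.

## 4 Convergence of the softmax in-context learners

### 4.1 PrefixLM dominates causalLM

**Proposition 2.** *For every stable transformer, task and query,*
$$\liminf_n n\,\mathrm{Err}_{\rm cau}\ \ge\ \liminf_n n\operatorname{Var}f_{\rm cau}\ \ge\ V_{\rm cau}\ \ge\ V_{\rm pre}=\lim_n n\,\mathrm{Err}_{\rm pre}.$$
*Moreover, $V_{\rm cau}=V_{\rm pre}$ if and only if $\phi_k=0$ in $L^2(\mu)$ for all $k\ge1$.*

*In particular, fix an architecture with a linear embedding and $L\ge2$ unshared residual blocks, each consisting of softmax attention and an MLP with analytic activation. If $\mu$ is not a point mass, then $V_{\rm cau}>V_{\rm pre}$ for Lebesgue-almost all weights.*

Thus causalLM ties only when nothing relayed between examples affects the prediction to first order. The inequality applies to all weights, including those trained under the causal mask.

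### 4.2 A phase transition for causalLM

Let $\rho\in[0,\gamma]$ be the largest real part of the spectrum of $J$. At finite depth, $\rho=0$. Call $\rho$ **visible** if it is a semisimple eigenvalue, no other spectral point has real part $\rho$, and its spectral projection $\Pi$ satisfies $R\Pi\xi\ne0$ in $L^2(\mu)$.

**Proposition 3.** *Consider any stable transformer, task and query.*

*(a) If $\rho<1/2$, then*
$$f_{\rm cau}=\bar f+\frac1n\sum_i\psi_{i/n}(z_i)+o_{L^2}(n^{-1/2}),\qquad n\,\mathrm{Err}_{\rm cau}\to V_{\rm cau}<\infty .$$
*The average of $f_{\rm cau}$ over the $n!$ orders of the examples is $f_{\rm pre}+o_{L^2}(n^{-1/2})$.*

*(b) If $\rho\ge1/2$, then $\mathrm{Err}_{\rm cau}\le n^{-2(1-\rho)+o(1)}$. If $\rho>1/2$ is visible, then*
$$\mathrm{Err}_{\rm cau}=\Theta\big(n^{-2(1-\rho)}\big).$$

In case (a), the gap $(V_{\rm cau}-V_{\rm pre})/n$ is, to leading order, the variance caused by reordering the prompt. In case (b), a single early example keeps an influence much larger than the whole sampling error of prefixLM.

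### 4.3 Linear regression

Let $d\ge4$, let $x$ be uniform on the unit sphere of $\mathbb R^d$, and let $x_q$ be a unit vector. Let $y$ equal $w_*^\top x$ plus independent, bounded, centered noise of positive variance.

Each token holds a weight vector $w$. One head with $\mathbf Q=\mathbf K=0$ computes the average $v$ of the visible weight vectors. The feed-forward block sets
$$w\leftarrow\frac d{d+1}\big(v+(y-v^\top x)x\big)$$
and writes $2v^\top x$ in an output coordinate. Under the prefix mask, this is gradient descent on a ridge loss.

The update of $w$ is $d/(d+1)$-Lipschitz in $v$, so the model is stable once the output coordinate has a small weight in the norm. The population average is $\bar v=w_*/2$. Hence $\bar f=w_*^\top x_q$, and Err is the excess risk.

Here $\xi$ and the range of $J$ consist of constant functions, on which $J$ multiplies by $\rho=(d-1)/(d+1)$. So $J^2=\rho J$ and $R\Pi\xi=R\xi$, which is nonzero because of the noise. By (5) and Proposition 3,
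$$\mathrm{Err}_{\rm pre}=\Theta(n^{-1}),\qquad \mathrm{Err}_{\rm cau}=\Theta\big(n^{-4/(d+1)}\big).$$
For fixed $d$, the causal mask raises the number of examples needed for excess risk $\epsilon$ from order $1/\epsilon$ to order $\epsilon^{-(d+1)/4}$.

## 5 Optimal attention masks

### 5.1 Which masks match prefixLM

**Proposition 4.** *For a sequence of binary masks indexed by $n$, the following are equivalent:*

1. *$\limsup_n n\,\mathrm{Err}\le V_{\rm pre}$ for every finite-depth transformer, task and query.*
2. *$n\,\mathbb E(f-f_{\rm pre})^2\to0$ for every finite-depth transformer, task and query.*
3. *For every $k\ge0$, both $n\|\pi_k\|^2\to1$ and $\sqrt n\;\pi_k\cdot r\to0$.*

*Every such sequence satisfies $n^{-3/2}\sum_j|N_j|\to\infty$.*

Condition 3 concerns a random walk that starts at the query and follows attention edges. The walk must stay nearly uniform over the examples, and the harmonic mean of the neighborhood sizes it meets must be much larger than $\sqrt n$. The condition does not involve the order of the tokens. CausalLM fails it because the walk drifts toward the first examples.

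### 5.2 A causal mask that is optimal

Choose integers $1\le\ell_j\le j$ such that $\ell_j/\sqrt j\to\infty$, $\ell_j/j\to0$, and $\ell_j/\ell_i\to1$ whenever $i\to\infty$ and $j/i\to1$. One choice is $\ell_j=\lceil j^{2/3}\rceil$. The **growing-window mask** is
$$N_j=\{j-\ell_j+1,\dots,j\},\qquad N_q=\{1,\dots,n\}.$$

**Proposition 5.** *Under the growing-window mask, every stable transformer, task and query satisfy*
$$n\,\mathbb E(f-f_{\rm pre})^2\to0,\qquad\text{and hence}\qquad n\,\mathrm{Err}\to V_{\rm pre}.$$

This holds on both sides of the phase transition, so it restores the rate $1/n$ in Section 4.3. The mask is contained in the causal mask and its rows do not depend on $n$, so states can still be cached. Since $\ell_j/\sqrt j$ may grow arbitrarily slowly, the bound $n^{3/2}$ of Proposition 4 is sharp, even among causal masks.

### 5.3 The query has to be treated differently

Call a mask **autoregressive** if it comes from one infinite lower-triangular row-stochastic matrix $A$, with the query using row $n$. This includes causalLM with any additive positional bias shared across heads and layers.

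Define the **overhead** $P_L(A)$ as the least $P\le\infty$ such that
$$\limsup_n n\,\mathrm{Err}\le P\Big(\sum_k\|\phi_k\|_{L^2(\mu)}\Big)^2$$
for all transformers of depth at most $L$, all tasks and all queries. The squared sum is $V_{\rm pre}$ with cancellations between the $\phi_k$ removed. In this normalization, prefixLM and the growing window have overhead $1$. By Proposition 3(a), causalLM has overhead $\binom{2L-2}{L-1}$.

**Proposition 6.** *As $L\to\infty$, the infimum over autoregressive masks satisfies*
$$\inf_AP_L(A)=\Big(\frac49+o(1)\Big)\frac L{\log L}.$$
*Moreover, every autoregressive mask has $\limsup_n n\,\mathrm{Err}=\infty$ for some stable transformer and task.*

## 6 Conclusion

In the many-shot limit, the gap between causalLM and prefixLM is a general property of softmax transformers. It affects the leading constant at finite depth and can change the rate at infinite depth. Its cause is the uneven weight that the causal mask gives to the examples, and a smaller causal mask removes it.

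Like Ding et al., we compare masks at equal weights, and we do not exclude that a different causal network matches a given prefix network. If $\bar f$ is not the correct prediction, our results compare fluctuations around $\bar f$, and finite-sample bias could favor either mask in total risk. We do not treat rotary encodings, non-smooth activations, non-contractive infinite-depth models, or dimensions that grow with $n$.

# Appendices

## A Related Work

Powers of attention matrices appear in attention rollout (Abnar and Zuidema, 2020). Wu et al. (2025) and Herasimchyk et al. (2026) use them to explain position bias. Chowdhury (2026) derives the profile $\log^k(1/t)/k!$ for uniform causal attention without feed-forward blocks.

The closest rigorous work is Duerinckx et al. (2026). For a causal particle model on the circle over a finite time, they prove a mean-field limit and compute the leading correlation between two positions. They point out the column imbalance of causal weights, and they leave the general self-attention model and a systematic fluctuation theory open. Their Glauber calculus, like our Lemma 3, resamples one token.

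Liu et al. (2026) obtain upper bounds of the same order for causal and masked pretraining objectives, using order-invariant predictors. Blumer et al. (2026) apply stochastic approximation to the text generated by a simplified transformer. Treating a network as a fixed point follows Bai et al. (2019).

Three of our phenomena have classical counterparts. The threshold $1/2$ is familiar from stochastic approximation (Fabian, 1968) and urn models (Janson, 2004). The growing window is inspired by iterate averaging (Polyak and Juditsky, 1992). The scale $\sqrt n$ also governs averaging of estimators fitted on separate blocks (Zhang et al., 2013). Local windows with global tokens are used in practice (Beltagy et al., 2020), and Bertsch et al. (2025) observed that local attention among demonstrations retains most many-shot performance.

## B Proofs

Constants may depend on the transformer, task, query and moment order. They do not depend on $n$, and in Proposition 1 they do not depend on the mask. We write $\xi_i=\xi(z_i)$ and $\bar h(z)=T(z,\bar m)$.

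We use the following consequence of Burkholder's inequality (Burkholder, 1988). For Hilbert-valued martingale differences $d_j$ and $p\ge2$,
$$\Big\|\sum_jd_j\Big\|_{L^p}\le C_p\Big(\sum_j\|d_j\|_{L^p}^2\Big)^{1/2}.\tag{8}$$

### B.1 Linearization

Let $D_z$ be the Jacobian of $h\mapsto F(z,h,\bar m(h))$ at $\bar h(z)$, and let $F_v(z)$ be $\partial_vF$ at the same point. By (2), $\|D_z\|\le\alpha$. Define
$$B(z)\delta=(I-D_z)^{-1}F_v(z)\,\delta(\bar h(z)),\qquad \Gamma(z)=\partial_{h'}g(\cdot,\bar h(z)),\qquad J(z)=\Gamma(z)B(z).$$
The operators of Section 3 are $J=\mathbb EJ(z)$ and $R=u^\top B(z_q)$. The operator $J$ is compact, since it averages a norm-continuous family of finite-rank operators.

**Lemma 1.** *(i) Uniformly in $z$, the maps $T$ and $G$ are Lipschitz in $m$, and*
$$G(z,m)-G(z,m')=J(z)(m-m')+O\big((\|m-\bar m\|+\|m'-\bar m\|)\,\|m-m'\|\big).$$
*The same holds for $T$ with $B(z)$ in place of $J(z)$.*

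*(ii) For $z_1,\dots,z_k$ in the support of $\mu$, we have $\|J(z_1)\cdots J(z_k)\|\le C\gamma^k$. Hence $\|J^k\|\le C\gamma^k$. At depth $L$, these products vanish for $k>L$, and $\phi_k=0$ for $k\ge L$.*

*Proof.* (i) Subtract the fixed-point equations for $h=T(z,m)$ and $h'=T(z,m')$. This gives $|h-h'|\le\alpha|h-h'|+C\|m-m'\|$, which is the Lipschitz bound. Since $\mathcal H$ embeds in $C^2$, the map $(h,m)\mapsto F(z,h,m(h))$ has a Lipschitz derivative. So, up to the stated error,
$$h-h'=D_z(h-h')+F_v(z)\,(m-m')(\bar h(z)).$$
Inverting $I-D_z$ proves the claim for $T$. Composing with the smooth map $h\mapsto g(\cdot,h)$ proves it for $G$.

(ii) Fix $z'$ in the support of $\mu$, a neighborhood $U$ of $z'$, and a vector $v$. Shifting $\bar h$ by $tv$ on $U$ moves its law by at most $t|v|\mu(U)$ in $\mathcal W$. Apply (2), differentiate at $t=0$, divide by $\mu(U)$ and shrink $U$. This gives
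$$\|F_v(z)\,\partial_{h'}g(\bar h(z),\bar h(z'))\|\le\beta .$$
Hence $\|B(z)\Gamma(z')\|\le\gamma$, and the product bound follows. Averaging over independent $z_i$ bounds $J^k$.

At depth $L$, each $B(z)\Gamma(z')$ is strictly block lower triangular on the blocks $0,\dots,L$, and block $0$ of $B(z)\delta$ is zero. So $L$ such factors annihilate $B(z)\delta$, which gives both remaining claims. ∎

### B.2 Proof of Proposition 1

Let $c(A)$ denote any series $\sum_kc_kA^k$ whose coefficients are nonnegative, independent of the mask, geometrically decaying, and finitely supported at finite depth. Sums and products of such series have the same form. For a list $x=(x_j)$ in $\mathcal H$, let $[x]$ be the vector of norms $\|x_j\|$. Inequalities between vectors are entrywise.

Put $s_i=G(z_i,m_i)-\bar m$ and $\delta_j=m_j-\bar m$, so that $\delta=As$.

*Step 1: size of the fluctuations.* Let $e_j=|h_j-\bar h(z_j)|$. The measure with mass $A_{ji}$ on $\bar h(z_i)$ has memory $\bar m+(A\xi)_j$, and it is within distance $(Ae)_j$ of $\nu_j$. Therefore
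$$e\le\gamma Ae+C[A\xi],\qquad [\delta]\le[A\xi]+CAe .$$
Iterating shows that $e$ and $[\delta]$ are at most $c(A)[A\xi]$. At finite depth, iterate instead the layerwise bound $e^l\le C(e^{l-1}+Ae^{l-1}+[A\xi])$ from $e^0=0$. This gives a finite series.

By (8), $\|(A\xi)_j\|_{L^p}^2\le C\sum_iA_{ji}^2\le Cr_j$. Also $\|as\|\le\|a\xi\|+C\,a\cdot e$. Minkowski's and the Cauchy–Schwarz inequalities now give
$$\|\delta_j\|_{L^p}^2\le C\,(c(A)r)_j,\qquad \|as\|_{L^4}^2\le Cr_q+a\,c(A)\,r .\tag{9}$$

*Step 2: comparison with the linear system.* Let $\mathbf J$ act on entry $i$ of a list by $J(z_i)$. By Lemma 1(i),
$$s=\xi+\mathbf JAs+q,\qquad \|q_i\|\le C\|\delta_i\|^2 .$$
Let $\lambda=\sum_kJ^kA^k\xi$, which solves $\lambda=\xi+JA\lambda$. Put $\zeta_i=(J(z_i)-J)(A\lambda)_i$. Subtracting the two equations gives
$$s-\lambda=\sum_{k\ge0}(\mathbf JA)^k(\zeta+q).$$
In each term with $k\ge1$, the list $\zeta$ appears as $A\zeta$. So Lemma 1(ii) yields
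$$\|a(s-\lambda)\|\le\|a\zeta\|+a\,c(A)\big([A\zeta]+[q]\big).\tag{10}$$

*Step 3: the U-statistic.* For any deterministic probability vector $b$,
$$b\zeta=\sum_k\sum_{i,i'}b_i\,(A^{k+1})_{ii'}\,(J(z_i)-J)J^k\xi_{i'} .$$
Fix $k$ and note that $(A^{k+1})_{ii'}\le(A^kr)_i$. The terms with $i=i'$ have total norm at most $C\|J^k\|\,bA^kr$.

A term with $i\ne i'$ has mean zero in each of its two variables. Terms with different unordered pairs are therefore orthogonal. The sum of these terms has second moment at most
$$C\|J^k\|^2\sum_{i,i'}b_i^2(A^{k+1})_{ii'}^2\le C\|J^k\|^2\,(\max_ib_i)\;bA^kr .$$
Using $\sqrt{xy}\le x+y$ and summing over $k$, we obtain
$$\|b\zeta\|_{L^2}\le C\max_ib_i+b\,c(A)\,r .$$

Apply this with $b=a$ and with $b$ equal to each row of $A$. Together with (9) and (10), it gives $\|a(s-\lambda)\|_{L^2}\le Cr_q+a\,c(A)\,r$. Finally, $f-\bar f=R(as)+O(\|as\|^2)$, and $R(a\lambda)$ is the double sum in (4). The quadratic term is bounded by (9). ∎

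### B.3 Two lemmas on causalLM

In this subsection the mask is causal, so $\delta_j$ depends only on $z_1,\dots,z_j$. Fix $\sigma\in(0,1)\setminus\{1/2\}$ such that
$$\|t^J\|\le Ct^\sigma\quad\text{for all }t\ge1 .$$
This bound holds for every $\sigma>\rho$, by the spectral radius formula applied to $e^J$. Put $b_*=\min(1/2,1-\sigma)$, $S_j=j\delta_j$ and $\delta_0=0$.

**Lemma 2.** *With $\chi_j=(J(z_j)-J)\delta_{j-1}$, we have*
$$S_n=\sum_{j=1}^n(n/j)^J(\xi_j+\chi_j+\tilde q_j),\qquad \|\tilde q_j\|\le C\big(\|\delta_{j-1}\|^2+1/j\big).\tag{11}$$
*Moreover, $\|\delta_n\|_{L^p}\le Cn^{-b_*}$ for every $p\ge2$.*

*Proof.* We have $S_j-S_{j-1}=s_j$, and (6) gives $\|\delta_j-\delta_{j-1}\|\le C/j$. For $j\ge2$, use Lemma 1(i), the bound $\|S_{j-1}\|\le Cj$, and $(j/(j-1))^J=I+J/(j-1)+O(j^{-2})$. They give
$$S_j=(j/(j-1))^JS_{j-1}+\xi_j+\chi_j+\tilde q_j .$$
Since $S_1$ is bounded, unrolling proves (11).

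For $0<b<1/2$, the causal matrix maps the sequence $j^{-2b}$ to at most $j^{-2b}/(1-2b)$. Also $r_j=1/j\le j^{-2b}$. For small $b$, the series in (9) therefore converges and gives $\|\delta_j\|_{L^p}\le Cj^{-b}$ for all $p$.

Now suppose that this bound holds for all $p$ with some exponent $b>0$. By (8), the martingale differences $\xi_j+\chi_j$ contribute to (11) at most
$$C\Big(\sum_j(n/j)^{2\sigma}\Big)^{1/2}\le Cn^{1-b_*}$$
in $L^p$. The terms $\tilde q_j$ contribute at most
$$C\sum_j(n/j)^\sigma(j^{-2b}+j^{-1})\le C\big(n^\sigma+n^{1-3b/2}\big).$$
So the bound holds with exponent $\min(b_*,3b/2)$. Finitely many repetitions reach $b_*$. ∎

Next, replace $z_i$ by an independent copy $z_i'$, and mark the resulting quantities with primes. Put $b=b_*/2$.

**Lemma 3.** *For all sufficiently large $i$ and all $n\ge i$, we have $n|f-f'|\le C(n/i)^C$. There are also events $\Omega_{i,n}$, whose probability tends to one as $i\to\infty$ uniformly in $n$, such that*
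$$\Big\|\big(n(f-f')-\psi_{i/n}(z_i)+\psi_{i/n}(z_i')\big)\mathbf 1_{\Omega_{i,n}}\Big\|_{L^2}\le C\,i^{-b}(n/i)^\sigma .\tag{12}$$

*Proof.* Let $\Delta_j=S_j-S_j'$ and $\theta_j=\|\delta_j\|+\|\delta_j'\|+1/j$. Then $\Delta_i=\xi(z_i)-\xi(z_i')+O(\theta_i)$. For $j>i$,
$$\Delta_j-\Delta_{j-1}=G(z_j,m_j)-G(z_j,m_j'),\qquad m_j-m_j'=\Delta_j/j .$$
So $\|\Delta_j-\Delta_{j-1}\|\le C\|\Delta_j\|/j$, which for large $i$ is at most $2C\|\Delta_{j-1}\|/j$. Iterating this and using $n|f-f'|\le C\|\Delta_n\|$ proves the first claim. Lemma 1(i) further gives
$$\Delta_j=(j/(j-1))^J\Delta_{j-1}+\frac{(J(z_j)-J)\Delta_{j-1}}j+O\Big(\frac{\theta_{j-1}\|\Delta_{j-1}\|}j\Big).\tag{13}$$

Let $\Omega_{i,j}$ be the event that $\theta_l\le l^{-b}$ for all $i\le l\le j$. By Lemma 2 and Markov's inequality, its complement has probability at most $C\sum_{l\ge i}l^{-pb}$. This tends to zero when $p>1/b$.

Put $X=\max_{i\le j\le n}(i/j)^\sigma\|\Delta_j\mathbf 1_{\Omega_{i,j}}\|_{L^2}$, and unroll (13) up to any $N\le n$. On $\Omega_{i,N}$, we may multiply the last two terms of step $j$ by $\mathbf 1_{\Omega_{i,j-1}}$. The middle terms then remain martingale differences. Using orthogonality for them and the triangle inequality for the rest,
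$$\big\|(\Delta_N-(N/i)^J\Delta_i)\mathbf 1_{\Omega_{i,N}}\big\|_{L^2}\le CX(N/i)^\sigma\Big[\Big(\sum_{j>i}j^{-2}\Big)^{1/2}+\sum_{j>i}j^{-1-b}\Big]\le CX(N/i)^\sigma i^{-b}.$$
Hence $X\le C+CXi^{-b}$, so $X$ is uniformly bounded for large $i$. Take $N=n$, and use the formula for $\Delta_i$ together with $n(f-f')=R\Delta_n+O(\theta_n\|\Delta_n\|)$. This proves (12). ∎

### B.4 Proof of Proposition 2

Fix $\epsilon>0$. For $i\ge\epsilon n$, the random variable in (12) is bounded by a constant depending on $\epsilon$. So the indicator can be removed at a cost $o(1)$. Conditioning on $z_i$ then gives
$$n\big(\mathbb E[f\mid z_i]-\mathbb Ef\big)=\psi_{i/n}(z_i)+o_{L^2}(1),$$
uniformly in $i\ge\epsilon n$. The variables $\mathbb E[f\mid z_i]-\mathbb Ef$ are projections of $f-\mathbb Ef$ onto mutually orthogonal subspaces. By Bessel's inequality,
$$\liminf_n n\operatorname{Var}f\ge\int_\epsilon^1\mathbb E\psi_t^2\,dt .$$
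Let $\epsilon\to0$ and use (5) and (7). Equality $V_{\rm cau}=V_{\rm pre}$ holds exactly when the power series $\psi_t$ in $\log(1/t)$ is constant, that is, when $\phi_k=0$ for all $k\ge1$.

For the last claim, $\mathbb E\phi_1^2$ is a real-analytic function of the weights. Indeed, it is built from analytic operations and integrals over a compact set. It therefore suffices to find one choice of weights where it is nonzero.

Choose an embedding whose first coordinate $\omega(z)$ is not $\mu$-almost surely constant. In layers 1 and 2, let a head with $\mathbf Q=\mathbf K=0$ add the average of that coordinate to itself. Set all other output weights to zero and read out that coordinate. Then $f=\omega(z_q)+2a\omega+aA\omega$, so $\phi_1=\omega-\mathbb E\omega\ne0$. ∎

### B.5 Proof of Proposition 3

(a) Take $\sigma\in(\rho,1/2)$. Lemma 2 gives $\|\chi_j\|_{L^2}\le Cj^{-1/2}$ and $\|\tilde q_j\|_{L^2}\le C/j$. By orthogonality and the triangle inequality respectively, both contribute $O(n^\sigma)$ to (11). Since $f-\bar f=RS_n/n+O(\|\delta_n\|^2)$, the expansion follows.

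As $|\psi_t|\le Ct^{-\sigma}$, the Riemann sums $\frac1n\sum_i\mathbb E\psi_{i/n}^2$ converge to $V_{\rm cau}<\infty$.

Averaging over orders does not increase the $L^2$ norm of the remainder. It replaces each $\psi_{i/n}$ by $\frac1n\sum_j\psi_{j/n}$, which is centered and tends to $\psi$ in $L^2(\mu)$. Comparing with (5) finishes this part.

(b) The first bound is Lemma 2 with $\sigma\downarrow\rho$. Now let $\rho>1/2$ be visible. Because $J$ is compact, the real parts of the rest of its spectrum stay bounded away from $\rho$. Thus $t^{-\rho}t^J\to\Pi$, and we may take $\sigma=\rho$. Lemma 2 gives the upper bound.

Let $\varphi=R\Pi\xi$, which is bounded, centered and nonzero. For fixed $i$, the functions $(i/n)^\rho\psi_{i/n}$ converge uniformly to $\varphi$. By (12),
$$\liminf_n\,(i/n)^\rho\,n\|f-f'\|_{L^2}\ge\inf_{n\ge i}\big\|(\varphi(z_i)-\varphi(z_i'))\mathbf 1_{\Omega_{i,n}}\big\|_{L^2}-Ci^{-b}.$$
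The right side is positive for a sufficiently large fixed $i$. Since $\|f-f'\|_{L^2}\le2\sqrt{\operatorname{Var}f}$, the lower bound follows. ∎

### B.6 Proof of Proposition 4

*3 implies 2.* Let $\bar\pi$ be the uniform vector. Then $n\|\pi_k-\bar\pi\|^2=n\|\pi_k\|^2-1\to0$, and $r_q=\|a\|^2=O(1/n)$. Subtracting (5) from (4) gives
$$\|f-f_{\rm pre}\|_{L^2}\le\sum_k\|\pi_k-\bar\pi\|\,\|\phi_k\|_{L^2(\mu)}+\sum_kc_k\,\pi_k\cdot r+C(r_q+1/n).\tag{14}$$
At finite depth both sums are finite, and every term is $o(n^{-1/2})$.

*2 implies 1.* This follows from (5).

*1 implies 3.* Let the $z_i$ be uniform signs. The **averaging transformer** has $k+1$ layers with $\mathbf Q=\mathbf K=0$, each of which averages the previous coordinate into a new one. It outputs $\pi_k\cdot z$, so $\mathrm{Err}=\|\pi_k\|^2\ge1/n$ and $V_{\rm pre}=1$. This proves the first limit.

Next, precede it by a layer that computes $\omega((Az)_j)$, where $\omega$ is smooth and comparable to $t^2$ on $[-1,1]$. One choice is $\omega(t)=\mathrm{GELU}(t)+\mathrm{GELU}(-t)$. Now $\bar f=0$ and $\mathrm{Err}_{\rm pre}=O(n^{-2})$, so $V_{\rm pre}=0$. For a binary mask, $\mathbb E(Az)_j^2=r_j$. Hence $\sqrt{\mathrm{Err}}\ge\mathbb Ef\ge c\,\pi_k\cdot r$ for some $c>0$. This proves the second limit.

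Finally, the case $k=0$ gives $|N_q|\sim n$ and $\sum_{j\in N_q}1/|N_j|=o(\sqrt n)$. By Cauchy–Schwarz,
$$\sum_j|N_j|\ge|N_q|^2\Big/\sum_{j\in N_q}\frac1{|N_j|},$$
which grows faster than $n^{3/2}$. ∎

### B.7 Proof of Proposition 5

Regard $A$ as an infinite matrix. Column $i$ is supported on the finitely many $j$ with $i\le j<i+\ell_j$. Since $\ell_j=o(j)$, these satisfy $j/i\to1$ uniformly as $i\to\infty$. By the regularity of $\ell$, there are $(1+o(1))\ell_i$ of them, and each entry is $(1+o(1))/\ell_i$. So the column sums tend to one.

Fix $\epsilon>0$, and choose $I$ such that all columns beyond $I$ have sum at most $1+\epsilon$. Set $v_i=1$ for $i>I$. For $i=I,\dots,1$ in turn, choose $v_i\ge1$ so large that $\sum_{j>i}v_jA_{ji}\le\epsilon v_i$. Then $v$ is bounded and $vA\le(1+\epsilon)v$. Consequently, for all $n$, $k$ and $i$,
$$n\,\pi_{k,i}\le(vA^k)_i\le C_\epsilon(1+\epsilon)^k .\tag{15}$$

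For fixed $k$ and every $t\in(0,1/2)$, we have $n\pi_{k,i}\to1$ uniformly on $tn\le i\le(1-t)n$. This is trivial for $k=0$. The induction step uses the statement for $t/2$, the identity $\pi_{k+1,i}=\sum_j\pi_{k,j}A_{ji}$, and the description of column $i$ above.

With (15), it follows that $\sqrt n\|\pi_k-\bar\pi\|$ tends to zero for each $k$ and is at most $C_\epsilon(1+\epsilon)^k$. Also, since $\ell_j/\sqrt j\to\infty$,
$$\sqrt n\;\pi_k\cdot r\le C_\epsilon(1+\epsilon)^k\,n^{-1/2}\sum_{j\le n}\frac1{\ell_j}=(1+\epsilon)^k\,o(1).$$
The coefficients $\|\phi_k\|_{L^2(\mu)}$ and $c_k$ decay geometrically. For small $\epsilon$, dominated convergence in (14) therefore gives $\sqrt n\|f-f_{\rm pre}\|_{L^2}\to0$. ∎

### B.8 Proof of Proposition 6

*An elementary inequality.* A probability vector $\pi$ on the positive integers with mean at most $x$ satisfies
$$\|\pi\|^2\ge\frac4{9x}.\tag{16}$$
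Indeed, let $p$ be the density equal to $\pi_i$ on $[i-1,i)$. By Cauchy–Schwarz, $2x\le\int p(t)(3x-t)_+\,dt\le\|\pi\|\,(9x^3)^{1/2}$.

*Lower bound.* Suppose that $\limsup_jj\sum_iA_{ji}^2<P<\infty$. Then $P>1$. Put $\tau=4/(9P)$. Applying (16) to row $j$ read backwards gives $j+1-\sum_iiA_{ji}\ge\tau j$ for large $j$. Hence, with a constant $C$ depending on $A$ and $P$,
$$\sum_iiA_{ji}\le(1-\tau)j+C\qquad\text{for all }j .$$
The vector $\pi_k$ is row $n$ of $A^{k+1}$, so its mean is at most $(1-\tau)^{k+1}n+C/\tau$. A second use of (16) gives
$$\liminf_n n\|\pi_k\|^2\ge\tfrac49(1-\tau)^{-(k+1)}.\tag{17}$$

The averaging transformers of B.6 show that $\limsup_n n\|\pi_k\|^2\le P_L(A)$ for all $k<L$. So (17) applies to every finite $P>P_L(A)$, and $k=L-1$ gives $P\ge\frac49e^{\tau L}$. For $x=9P/4$, this reads $x\log x\ge L$. Thus $P_L(A)\ge\frac49L/\log L$ whenever $L\ge3$.

*Infinite depth.* Take uniform signs, $z_q=0$, and the stable layer $h_j\leftarrow z_j+\rho(Ah)_j$ with $0<\rho<1$. For every $k$,
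$$\mathrm{Err}=\Big\|\sum_l\rho^{l+1}\pi_l\Big\|^2\ge\rho^{2k+2}\|\pi_k\|^2 .$$
If $n\|\pi_0\|^2$ is unbounded, we are done. Otherwise (17) holds for some $\tau>0$. Choose $\rho^2>1-\tau$ and let $k\to\infty$.

*Upper bound.* For $0<b\le1/2$, consider the density $\kappa_b(t)=2b^{-2}(t-1+b)_+$ on $[0,1]$. It satisfies
$$\|\kappa_b\|_{L^2}^2=\frac4{3b},\qquad M_b:=\int_0^1t^{-1/2}\kappa_b(t)\,dt=1+\frac b6+O(b^2),\qquad 1\le M_b\le1+b .$$
Fix $\epsilon\in(0,1/2)$. For large $L$, set
$$b=\frac{1/2-\epsilon}{1/6+\epsilon}\cdot\frac{\log L}L,\qquad \kappa=(1-b)\kappa_b+b\,\kappa_\epsilon,\qquad A_{ji}=\int_{(i-1)/j}^{i/j}\kappa(t)\,dt .$$

Let $\kappa^{*k}$ be the density of a product of $k$ independent draws from $\kappa$. It obeys $\kappa^{*(k+1)}(t)=\int_t^1\kappa^{*k}(s)\kappa(t/s)\,ds/s$. The function $\kappa$ is continuous on $[0,1]$ and vanishes below $1/2$. By induction and Riemann sums, $n(A^k)_{ni}=\kappa^{*k}(i/n)+o(1)$ uniformly in $i$.

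Moreover, $(A^k)_{ni}=0$ for $i<2^{-k}n$, and $r_j=O(1/j)$. So for fixed $L$ the right side of (4) is $O(1/n)$. The triangle inequality then gives
$$P_L(A)\le\max_{1\le k\le L}\|\kappa^{*k}\|_{L^2}^2 .$$

By Minkowski's inequality, multiplying a random variable by an independent $Y>0$ multiplies the $L^2$ norm of its density by at most $\mathbb EY^{-1/2}$. Expand the mixture, and separate the one term that has no factor $\kappa_\epsilon$. For $k\le L$ this gives
$$\|\kappa^{*k}\|_{L^2}\le\big((1-b)M_b\big)^k\|\kappa_b\|_{L^2}+\big((1-b)M_b+bM_\epsilon\big)^k\|\kappa_\epsilon\|_{L^2}.$$
For large $L$, the first base is at most $1$. The second is at most $1+b(1/6+\epsilon)+O(b^2)$. So the second term is $O_\epsilon(L^{1/2-\epsilon})$, which is $o(\|\kappa_b\|_{L^2})$. Therefore
$$P_L(A)\le(1+o(1))\,\frac43\cdot\frac{1/6+\epsilon}{1/2-\epsilon}\cdot\frac L{\log L}.$$
Letting $\epsilon\to0$ gives the constant $4/9$. ∎
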